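\documentclass[12pt]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title[Rank and equilibrium supports]{Reducing the rank of a bimatrix game
while keeping its equilibrium supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The rank of a bimatrix game $(A,B)$ is the rank of $A+B$. Every
$d\times d$-game has the same Nash equilibria as a game of rank at most $d-1$.
We ask how much lower one can get, within the class of non-degenerate games, if
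only the supports of the equilibria have to be kept. For every even $d$ we give
an explicit game whose supports alone force rank at least $d-1$. We also show
that every level of the rank hierarchy contributes new families of supports.
In contrast, every non-degenerate $3\times3$-game has the supports of a game of
rank at most~1. For $3\times n$-games it is NP-hard to decide this property.
\end{abstract}

\maketitle

\section{Introduction}

Kannan and Theobald \cite{kt} proposed the rank of $A+B$ as a measure of how far
a bimatrix game $(A,B)$ is from being zero-sum. For rank~1, a Nash equilibrium
can be found in polynomial time \cite{agmss}, whereas for rank~3 the problem is
$\mathcal{PPAD}$-hard \cite{mehta}.

The equilibria of a game do not determine its rank. Theobald
\cite[Lemma~2.5]{theobald} observed that every $d\times d$-game has the same
equilibria as a game of rank at most $d-1$. He used this to move two classical
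counterexamples on the Lemke-Howson algorithm one step down the hierarchy.
In such examples the combinatorics matters, and the equilibrium probabilities do
not. This suggests the following question.
\begin{quote}
\emph{How far can the rank of a non-degenerate game be lowered if all payoffs
may be chosen anew, and only non-degeneracy and the supports of the equilibria
have to be kept?}
\end{quote}
We call the smallest attainable value the \emph{support rank} of the game.

There are reasons to expect a small value. The coordination game $(I,I)$ has
full rank and $2^d-1$ equilibria, yet a rank 1-game of von Stengel has exactly
the same supports \cite{stengel-12}. Any possible set of strict pure equilibria
occurs in a game of rank at most~1 \cite{bbew}. And we will see that every
non-degenerate $3\times3$-game has support rank at most~1.

Our main result is that, for even $d$, nothing can be gained in the worst case.
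The $d\times d$-game
\begin{equation}\label{eq:hilbert}
  a_{ij}\ =\ \frac{(-1)^j}{i+j-1}\,,\qquad b_{ij}\ =\ \frac{(-1)^i}{i+j-1}
\end{equation}
is non-degenerate and has support rank $d-1$. More generally, let $2\le m\le n$.
We prove that the largest support rank of a non-degenerate $m\times n$-game is
$m-1$ if $m$ is even, and also if $m$ is odd and $n$ is sufficiently large. In
the remaining cases it is $m-2$ or $m-1$; among these we settle only $m=n=3$.
In particular, for every $k\ge1$ there is a non-degenerate game of rank $k$
whose supports occur in no non-degenerate game of the same size and smaller
rank.

We add two complements. The $d\times d$-games ($d$ even) with which von Stengel
\cite{stengel-99} refuted the Quint-Shubik conjecture have support rank at
least $(d-5)/3$, so their supports cannot be transferred to games of fixed
rank. Moreover, it is NP-hard to decide whether a non-degenerate
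$3\times n$-game has support rank at most~1.

Section~\ref{se:prelim} fixes the notation, reviews earlier work and expresses
the rank through two linear spaces. Section~\ref{se:three} treats
$3\times3$-games. The lower bounds are proved in Section~\ref{se:lower}, and the
hardness result in Section~\ref{se:hard}.

\section{Preliminaries\label{se:prelim}}

\subsection{Bimatrix games and their supports}

Let $A,B\in\R^{m\times n}$ with $2\le m\le n$. We write $[k]=\{1,\dots,k\}$ and
$N=m+n$. Row $i$ has the \emph{label} $i$, and column $j$ has the label $m+j$.
The slack vectors of the two best response polyhedra $P$ and $Q$
(see \cite[Definition~2.1]{theobald}) span the \emph{slack spaces}
\begin{align*}
  L_P\ &=\ \{(x,\ \pi_2\one-B^Tx)\,:\,x\in\R^m,\ \pi_2\in\R\}\ \subset\ \R^N,\\
  L_Q\ &=\ \{(\pi_1\one-Ay,\ y)\,:\,y\in\R^n,\ \pi_1\in\R\}\ \subset\ \R^N,
\end{align*}
of dimensions $m+1$ and $n+1$. The game is \emph{non-degenerate} if no mixed
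strategy has more pure best responses than its support has elements.
Equivalently, every nonzero nonnegative vector has at most $m$ zeros if it lies
in $L_P$, and at most $n$ zeros if it lies in $L_Q$.

A nonempty proper subset $T\subset[N]$ is an \emph{equilibrium set} if $L_P$
contains a nonnegative vector with zero set exactly $T$, and $L_Q$ contains one
with zero set exactly $[N]\setminus T$. The set $[m]$ always has this property;
it represents the artificial equilibrium. The other equilibrium sets are the
sets
\[
  ([m]\setminus I)\ \cup\ \{m+j\,:\,j\in J\}\,,
\]
where $(I,J)$ is the pair of supports of a \emph{quasi-strict} equilibrium,
that is, one in which all pure best responses are played. In a non-degenerate
game all equilibria are quasi-strict, and all equilibrium sets have $m$
elements.

\begin{definition}
The \emph{support rank} of a non-degenerate $m\times n$-game is the smallest
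rank of a non-degenerate $m\times n$-game with the same equilibrium sets. We
denote by $\rho(m,n)$ the largest support rank of a non-degenerate
$m\times n$-game.
\end{definition}

Two games are \emph{combinatorially equivalent} if the same zero sets of
nonnegative vectors occur in their spaces $L_P$, and likewise in their spaces
$L_Q$. Non-degenerate games related in this way have the same labeled
polyhedra up to isomorphism, and thus the same equilibrium sets and the same
Lemke-Howson paths.

\subsection{Earlier work on rank reduction}

Heyman and Gupta \cite{hg} extend Theobald's lemma by minimizing the rank over
all positive affine transformations of the payoffs. They show that for almost
every square game these transformations lower the rank by only one. Theobald
also lists the positive scaling of single columns of $A$ and single rows of $B$.
This operation may change the equilibrium probabilities, but it yields a
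combinatorially equivalent game. All these operations together have $O(m+n)$
parameters, whereas the support rank is a minimum over a set of full dimension
$2mn$.

Closest to our question is the work of Barman, Bhaskar, Echenique, and Wierman
\cite{bbew}. They prescribe strict pure equilibria in various \emph{subgames} of
a $d\times d$-game and show that such data can force rank $\Omega(\sqrt d)$. If
only the whole game is observed, then rank~1 suffices in their model. Their
paper \cite{bbew2} prescribes mixed equilibria together with their
probabilities, and studies the ranks of the individual payoff matrices. We know
of no published example of a non-degenerate game whose equilibrium supports
were shown to exclude rank~1.

\subsection{The rank in terms of the slack spaces\label{se:dictionary}}

Adding a constant to a column of $A$ or to a row of $B$ is called a
\emph{shift}. Shifts do not change the slack spaces. Let
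\[
  W\ =\ L_P\cap L_Q^\perp .
\]

\begin{lemma}\label{le:rank}
Every game has rank at least $m-1-\dim W$, and equality holds after suitable
shifts. In particular, $\rho(m,n)\le m-1$.
\end{lemma}

\begin{proof}
Let $C=A+B$. We have $L_Q^\perp=\{(\xi,A^T\xi):\one^T\xi=0\}$, so $W$ is
isomorphic to $\{\xi:\one^T\xi=0,\ C^T\xi\in\R\one\}$. This space contains
$\ker C^T\cap\one^\perp$, which gives the inequality. By shifts we can make the
first row and the first column of $C$ zero. Then $C^T\xi\in\R\one$ implies
$C^T\xi=0$. Since $\ker C^T$ contains the first unit vector, we obtain
$\dim W=\dim\ker C^T-1=m-1-\rank C$.
\end{proof}

We will use the following observation twice. Let $L\subset\R^N$ be a subspace of
dimension $k+1$ whose nonzero nonnegative vectors have at most $k$ zeros, and
let $u\in L$ be nonnegative with a zero set $T$ of size $k$. Then
\begin{equation}\label{eq:onto}
  \text{the coordinate projection } L\to\R^T \text{ is onto.}
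\end{equation}
Indeed, if its kernel contained a vector $u'\notin\R u$, then some
$u+\lambda u'$ would be nonnegative and nonzero with an additional zero.

\begin{lemma}\label{le:signs}
Let $T$ be an equilibrium set of a non-degenerate game. Every nonzero
$w\in L_Q^\perp$ has a positive and a negative entry in $T$. Every nonzero
$z\in L_P^\perp$ has a positive and a negative entry outside $T$.
\end{lemma}

\begin{proof}
The vector $z$ is orthogonal to a nonnegative vector with zero set $T$. If it
does not take both signs outside $T$, then it vanishes there, and
\eqref{eq:onto} gives $z=0$. The argument for $w$ is symmetric.
\end{proof}

The next lemma is a version of von Stengel's passage from labeled polytopes to
games \cite[Proposition~2.1]{stengel-99} that keeps track of the rank.

\begin{lemma}\label{le:build}
Let $L,L'\subset\R^N$ be subspaces of dimensions $m+1$ and $n+1$ whose nonzero
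nonnegative vectors have at most $m$ and $n$ zeros, respectively. Suppose that
$(0,\beta)\in L$ and $(\alpha,0)\in L'$ for positive vectors $\alpha\in\R^m$ and
$\beta\in\R^n$. Then there is a non-degenerate game of rank
$m-1-\dim(L\cap L'^\perp)$ whose slack spaces arise from $L$ and $L'$ by
positive scalings of the coordinates. From rational bases and rational
$\alpha,\beta$ it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix with entries
$\alpha_1,\dots,\alpha_m,1/\beta_1,\dots,1/\beta_n$. Then $(0,\one)\in DL$, and
by~\eqref{eq:onto} the space $DL$ projects onto the first $m$ coordinates. Hence
$DL=L_P$ for some matrix $B$. In the same way, $D^{-1}L'=L_Q$ for some matrix
$A$. The game $(A,B)$ is non-degenerate and has $W=D(L\cap L'^\perp)$. Now apply
Lemma~\ref{le:rank}. All steps amount to solving linear equations.
\end{proof}

These notions have a geometric form, which is an instance of Gale duality
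(see \cite{ziegler} for this and for standard facts on polytopes). The space
$L_P$ contains a positive vector. So, after a positive scaling of the
coordinates, it consists of the value vectors of the affine functions on certain
points $p_1,\dots,p_N\in\R^m$. The space $L_Q$ consists of the linear
dependencies of certain vectors $g_1,\dots,g_N$ spanning $\R^{m-1}$, and
$L_Q^\perp$ consists of the value vectors of the linear functions on them. Let
\[
  \Pi\ =\ \conv\{p_1,\dots,p_N\}\,.
\]
Non-degeneracy means that no supporting hyperplane of $\Pi$ contains more than
$m$ of the labeled points, and that $0$ is not in the convex hull of fewer than
$m$ of the $g_\ell$. In that case $\Pi$ is simplicial, and we identify its faces
with their sets of labels. Then
\begin{equation}\label{eq:geom}
  T \text{ is an equilibrium set}\ \iff\ T\text{ is a facet of }\Pi
  \text{ and } 0\in\conv\{g_\ell:\ell\in T\}\,.
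\end{equation}
Conversely, take the vertices of a simplicial $m$-polytope and vectors $g_\ell$
as above, such that the right side of~\eqref{eq:geom} holds for some $T$. Number
the labels so that $T=[m]$. Then Lemma~\ref{le:build} turns these data into a
non-degenerate game.

\section{Games with three rows and three columns\label{se:three}}

For $3\times3$-games, one can go below the bound $m-1$ and even keep the labeled
polyhedra. The scaling step in the proof is a familiar use of the Cauchy-Binet
formula; compare \cite{mfrcsd}.

\begin{thm}\label{th:three}
Every non-degenerate $3\times3$-game is combinatorially equivalent to a
non-degenerate game of rank at most~1.
\end{thm}

\begin{proof}
Write $L_P$ and $L_Q$ as the spaces of linear dependencies of vectors
$h_1,\dots,h_6\in\R^2$ and $g_1,\dots,g_6\in\R^2$. In either configuration, no
two vectors have $0$ in their convex hull. The combinatorial type of the game is
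given by the triples that surround $0$. After a small perturbation we may thus
assume that any two of the $h_\ell$, and any two of the $g_\ell$, are linearly
independent. Consider the polynomial
\[
  F(\delta)\ =\ \det\Big(\sum_{\ell=1}^6\delta_\ell\,h_\ell\,g_\ell^T\Big)
  \ =\ \sum_{k<\ell}\det(h_k,h_\ell)\det(g_k,g_\ell)\,\delta_k\delta_\ell\,.
\]

Suppose first that all its coefficients have the same sign. Go around the twelve
rays spanned by the vectors $\pm g_\ell$. Opposite rays are six steps apart, so
the signs $+$ and $-$ cannot alternate. Hence there are two vectors $g_k,g_\ell$
on neighboring rays. Interchange them. This reverses the sign of
$\det(g_k,g_\ell)$ and of no other determinant $\det(g_i,g_j)$ with
$\{i,j\}\ne\{k,\ell\}$. A triple containing both vectors does not surround $0$,
before or after the interchange. For all other triples the answer is determined
by unchanged signs. So the combinatorial type is preserved.

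We may therefore assume that $F$ has coefficients of both signs. Each
coefficient is a limit of values of $F$ at positive vectors, so $F(\delta)=0$
for some positive $\delta$. Replace $g_\ell$ by $\delta_\ell g_\ell$. Then there
is a linear function $f\ne0$ with $\sum_\ell f(g_\ell)h_\ell=0$. The vector
$(f(g_\ell))_\ell$ is a nonzero dependency of the $h_\ell$, and it is orthogonal
to all dependencies of the $g_\ell$. Lemma~\ref{le:build} gives the desired
game.
\end{proof}

\begin{example}
In Wilson's game (see \cite{shapley}), with
\[
  A\ =\ B^T\ =\ \begin{pmatrix}0&3&0\\2&2&0\\3&0&1\end{pmatrix},
\]
the union of all Lemke-Howson paths does not connect all equilibria to the
artificial one. Theobald \cite[Section~3]{theobald} moves this example to rank~2
and asks about rank~1. For $g_1,\dots,g_6$ we can take
\[
  (1,0),\quad(-1,-1),\quad(0,1),\quad(-2,1),\quad(1,-2),\quad(0,1),
\]
and $(h_1,\dots,h_6)=(g_4,g_5,g_6,g_1,g_2,g_3)$. The vectors $g_6$ and $h_3$ can
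move in the open cone between $(1,1)$ and $(-1,2)$ without becoming opposite to
another vector of their configuration, and so without changing the combinatorial
type. For $g_6=(30,31)$ and $h_3=(-14,29)$ we obtain the equivalent game
\[
  A'\ =\ \begin{pmatrix}-5&-1&30\\-3&-2&0\\-2&-4&31\end{pmatrix},\qquad
  B'\ =\ \begin{pmatrix}-1&1&2\\3&2&0\\-10&4&33\end{pmatrix},
\]
in which $A'+B'=(1,0,2)^T(-6,0,32)$ has rank~1.
\end{example}

\section{Supports that force a high rank\label{se:lower}}

\subsection{An even number of rows}

Let $m=n=d$ be even. Arrange the labels $1,\dots,2d$ in a cycle, and consider
its two perfect matchings
\[
  \{1,2\},\{3,4\},\dots,\{2d-1,2d\}\qquad\text{and}\qquad
  \{2,3\},\{4,5\},\dots,\{2d,1\}\,.
\]
A set of labels is \emph{paired} if it is a union of $d/2$ pairs from the same
matching. The complement of a paired set is paired.

Let $H_d$ be the game~\eqref{eq:hilbert} with its rows in reverse order, so that
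\[
  a_{ij}\ =\ \frac{(-1)^j}{d+j-i}\,,\qquad b_{ij}\ =\ \frac{(-1)^{i+1}}{d+j-i}\,.
\]
The following proof shows that $H_d$ arises from two dual cyclic polytopes, as
do the games in \cite{stengel-99}. Here, however, both polytopes carry the same
labeling.

\begin{lemma}\label{le:hilbert}
The game $H_d$ is non-degenerate, and its equilibrium sets are the paired sets.
\end{lemma}

\begin{proof}
By partial fractions, the equations
\[
  \pi_2-\sum_{i=1}^d\frac{(-1)^{i+1}x_i}{t-i}=\frac{\varphi(t)}{\prod_i(t-i)}\,,
  \qquad
  \pi_1-\sum_{j=1}^d\frac{(-1)^jy_j}{d+j-t}=\frac{\psi(t)}{\prod_j(d+j-t)}
\]
define linear bijections $(x,\pi_2)\mapsto\varphi$ and $(y,\pi_1)\mapsto\psi$
onto the polynomials of degree at most $d$. At $t=d+j$ the first expression is
the slack of column $j$, and at $t=i$ the second one is the slack of row $i$. At
these points the products in the denominators are positive. Moreover,
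\[
  \varphi(i)=(i-1)!\,(d-i)!\,x_i\,,\qquad \psi(d+j)=(j-1)!\,(d-j)!\,y_j\,.
\]
So, up to positive scalings of the coordinates, both slack spaces consist of the
value vectors on $[2d]$ of the polynomials of degree at most $d$. Hence the game
is non-degenerate.

A $d$-set $T$ is an equilibrium set if and only if neither
$\prod_{\ell\in T}(t-\ell)$ nor $\prod_{\ell\notin T}(t-\ell)$ changes sign on
$[2d]$. Since $d$ is even, this means that all cyclic runs of $T$ and of its
complement have even length. These sets $T$ are the paired sets.
\end{proof}

Thus $H_d$ has $2\binom{d}{d/2}-1\le2^d-1$ equilibria, so their number is no
obstacle to rank~1. The obstacle is that the paired sets fix the signs of all
maximal minors of the slack spaces. For the whole face lattice of an
even-dimensional neighborly polytope, such rigidity is due to Shemer
\cite{shemer}; see also Sturmfels \cite{sturmfels}. We adapt the idea to the
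situation where only the paired facets are known and no general position is
assumed.

For a matrix $U$, let $U_S$ be the submatrix with the rows in $S$, taken in
increasing order.

\begin{lemma}\label{le:rigid}
Let the columns of $U\in\R^{2d\times(d+1)}$ be a basis of a space $L$. Suppose
that every paired set is the zero set of a nonnegative vector in $L$. Then all
maximal minors $\det U_S$ are nonzero and have the same sign.
\end{lemma}

\begin{proof}
Let $z\in L^\perp$ be nonzero, and let $z^+$ and $z^-$ be the sets of labels
where $z$ is positive and negative. By orthogonality,
\begin{equation}\label{eq:both}
  \text{a paired set that contains one of } z^+,z^- \text{ contains both.}
\end{equation}
We claim that no paired set contains $z^+$ or $z^-$. Otherwise
$|z^+|+|z^-|\le d$. We may assume $|z^-|\le|z^+|$, so that $|z^-|\le d/2$ and
$z^+\ne\emptyset$. Let $\ell\in z^+$, and let $\ell'$ be one of its two cyclic
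neighbors. If $\ell'\notin z^-$, then $z^-$ is covered by $d/2$ of the other
$d-1$ pairs in the matching that contains $\{\ell,\ell'\}$. This
contradicts~\eqref{eq:both}. Hence the cyclic translates $z^++1$ and $z^+-1$ are
contained in $z^-$, and by cardinality both are equal to $z^-$. So $z^+$ is
invariant under translation by~2, and $|z^+|=|z^-|\ge d$. This contradiction
proves the claim.

Any $d/2$ labels lie in a paired set. So do any $d/2+1$ labels among which two
are consecutive. The first fact and the claim give $|z^+|,|z^-|\ge d/2+1$. In
particular, any $d+1$ rows of $U$ are linearly independent.

Now let $R$ be a set of $d$ labels, and let $\ell,\ell+1\in[2d]\setminus R$. The
$d+2$ rows in $R\cup\{\ell,\ell+1\}$ have a dependency $z\ne0$, and necessarily
$|z^+|=|z^-|=d/2+1$. By the second fact, $z_\ell$ and $z_{\ell+1}$ have opposite
signs. Since
\[
  z_\ell\det U_{R\cup\{\ell\}}+z_{\ell+1}\det U_{R\cup\{\ell+1\}}\ =\ 0\,,
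\]
these two minors have the same sign. Every $(d+1)$-set can be transformed into
$[d+1]$ by repeatedly replacing an element $\ell+1$ by a non-element $\ell$.
\end{proof}

We arrive at our main result.

\begin{thm}\label{th:main}
Let $d\ge2$ be even. Let $(A,B)$ be a $d\times d$-game, degenerate or not, which
for each equilibrium of $H_d$ has a quasi-strict equilibrium with the same
supports. Then $\rank(A+B)\ge d-1$. In particular, $H_d$ has support rank $d-1$.
\end{thm}

\begin{proof}
By Lemma~\ref{le:hilbert}, all paired sets are equilibrium sets of $(A,B)$. They
are closed under complements, so Lemma~\ref{le:rigid} applies to basis matrices
$U$ of $L_P$ and $V$ of $L_Q$. By the Cauchy-Binet formula,
\[
  \det(V^TU)\ =\ \sum_{|S|=d+1}\det V_S\,\det U_S\ \ne\ 0\,.
\]
Hence $W=0$, and Lemma~\ref{le:rank} gives the assertions.
\end{proof}

\begin{cor}\label{co:even}
Let $2\le m\le n$. If $m$ is even, then $\rho(m,n)=m-1$. If $m$ is odd, then
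$m-2\le\rho(m,n)\le m-1$. Moreover, $\rho(3,3)=1$.
\end{cor}

\begin{proof}
Let $d=2\lfloor m/2\rfloor$. Extend $H_d$ to an $m\times n$-game by strictly
dominated rows and columns, and make it non-degenerate by a small perturbation.
The equilibrium supports are still those of $H_d$, because $H_d$ is
non-degenerate. In any non-degenerate game with these supports, the upper left
$d\times d$-block satisfies the hypothesis of Theorem~\ref{th:main}. So
$\rho(m,n)\ge d-1$. The upper bounds are Lemma~\ref{le:rank} and
Theorem~\ref{th:three}.
\end{proof}

\subsection{Games with many equilibria}

A single matching already gives a linear bound. The hypothesis below holds for
von Stengel's $d\times d$-games with about $(1+\sqrt2)^d/\sqrt d$ equilibria
\cite{stengel-99}, and for their rectangular versions by Ickstadt, Theobald, and
von Stengel \cite[Section~4.1]{its}. In these games, every bitstring of length
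$N$ with $m$ ones that is composed of the blocks $00$ and $11$ represents an
equilibrium set.

\begin{prop}
Let $m\le n$ be even. Suppose that the labels of a non-degenerate
$m\times n$-game are partitioned into pairs such that every union of $m/2$ pairs
is an equilibrium set. Then its support rank is $m-1$ if $n\ge3m-2$, and at
least $(n-5)/3$ otherwise.
\end{prop}

\begin{proof}
The hypothesis depends only on the equilibrium sets, so it suffices to bound the
rank. By Lemma~\ref{le:rank} we may assume $W\ne0$. Choose a nonzero $w\in W$
that vanishes on as many pairs as possible, say on $s$ pairs. Then
$\dim W\le2s+2$. Call a pair \emph{mixed} if $w$ is positive on one of its
labels and negative on the other, and let $\mu$ be the number of mixed pairs.
By Lemma~\ref{le:signs}, $w$ is nonnegative on at most $m/2-1$ pairs, and
nonpositive on at most $m/2-1$ pairs. Therefore $2s<m$ and
\begin{equation}\label{eq:mixed}
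  \mu\ \ge\ N/2-(m-2)+s\,.
\end{equation}

We claim that $\mu\le m-2s$. Otherwise select $m+1-2s$ mixed pairs. Consider the
vectors $z$ that are supported on these pairs and on the $s$ zero pairs, and
satisfy $z_kw_k+z_\ell w_\ell=0$ for each selected pair $\{k,\ell\}$. They form
a space of dimension $m+1$ that is orthogonal to $w$. Since $w\in L_P$ and
$\dim L_P=m+1$, this space contains a nonzero $z\in L_P^\perp$. On a mixed pair,
$z$ does not take both signs. So the number of pairs with a positive entry of
$z$ and the number of pairs with a negative entry add up to at most
$2s+(m+1-2s)=m+1$. But by Lemma~\ref{le:signs} both numbers exceed $m/2$. This
proves the claim.

Together with~\eqref{eq:mixed} we get $6s\le3m-n-4$. Hence $n<3m-2$, and the
rank is at least $m-1-(2s+2)\ge(n-5)/3$.
\end{proof}

\subsection{An odd number of rows}

Theorem~\ref{th:three} shows that Theorem~\ref{th:main} has no direct analog for
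$d=3$. For odd $m$ we use more columns and a different obstruction. By
Lemmas~\ref{le:rank} and~\ref{le:signs}, if a non-degenerate game has rank at
most $m-2$, then one hyperplane cuts through all those facets of $\Pi$ that are
equilibrium sets.

To \emph{stack} a vertex on a facet of a simplicial polytope means to add a
point slightly beyond a relative interior point of that facet. This replaces the
facet by $m$ new ones and keeps all other proper faces. Let $m\ge3$, let $K_0$
be a simplicial $m$-polytope, and let $K$ be its \emph{Kleetope}, obtained by
stacking a vertex $c_S$ on every facet $S$ of $K_0$. A \emph{ridge} is a face
with $m-1$ vertices.

\begin{lemma}\label{le:cut}
Suppose that the vertices of $K$ are among the labels of a non-degenerate
$m\times n$-game, and that every ridge of $K$ is contained in an equilibrium
set. If the game has rank at most $m-2$, then the vertices of $K_0$ have a
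2-coloring in which no facet is monochromatic and both color classes induce
connected subgraphs of the graph of $K_0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:geom}, all ridges and edges of $K$ are faces of the polytope $\Pi$
of the game. There is an affine function $f$ that takes a positive and a
negative value on every equilibrium set. We use the standard fact that the
vertices of a polytope in a halfspace induce a connected subgraph.

\smallskip\noindent
\emph{Step 1. Let $F$ be a set of $m$ vertices of $\Pi$ whose proper subsets are
faces. Then $\aff F$ is a hyperplane, $\Pi\cap\aff F=\conv F$, and no proper
face of $\Pi$ has vertices strictly on both sides of $\aff F$.}

For each $k\in F$ there is an affine function that is nonnegative on $\Pi$, zero
on $F\setminus\{k\}$ and equal to~1 at $k$. On $\aff F$ these functions are
barycentric coordinates, which gives the first two statements. If the third one
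failed, then some edge with endpoints outside $F$ would meet $\conv F$, since
$\Pi$ is simplicial. But a face that contains a convex combination of vertices
contains the vertices that occur in it.

\smallskip\noindent
\emph{Step 2. Let $S$ be a facet of $K_0$, and let $O$ be the set of the other
vertices of $K_0$. Then, in $\Pi$, the hyperplane $\aff S$ strictly separates
$c_S$ from $O$.}

Step~1 applies to all $m$-subsets of $S'=S\cup\{c_S\}$. So their hyperplanes
contain no further vertices of $\Pi$, and $S'$ spans an $m$-simplex. A vertex in
$O$ lies outside this simplex. Hence, for some $k\in S'$, it is strictly
separated from $k$ by $\aff(S'\setminus\{k\})$. The set $O$ is connected in the
graph of $K_0$, so by Step~1 all of $O$ is separated from $k$, and no edge of
$\Pi$ joins $k$ to $O$. Every vertex of $S$ has a neighbor in $O$. Thus $k=c_S$.

\smallskip\noindent
\emph{Step 3. The function $f$ takes a positive and a negative value on $S$.}

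Suppose, without loss of generality, that $f\ge0$ on $S$. Take an equilibrium
set containing $c_S$ and one containing a vertex of $O$. By Steps~1 and~2, they
lie in opposite closed halfspaces of $\aff S$. Each of them has a vertex where
$f<0$. The segment between these two vertices meets $\Pi\cap\aff S=\conv S$,
where $f\ge0$. This is a contradiction.

\smallskip
Finally, let $\Pi_0\subset\Pi$ be the convex hull of the points labeled by the
vertices of $K_0$. By Step~2, every facet of $K_0$ is a facet of $\Pi_0$. These
are all facets of $\Pi_0$, because the family is closed under crossing a ridge.
So $\Pi_0$ has the same graph as $K_0$, and the classes $\{f>0\}$ and
$\{f\le0\}$ form the desired coloring.
\end{proof}

Let $m=3$, and let $\Gamma$ be the dual graph of $K_0$. In a coloring as in the
lemma, the edges between the two classes form a minimal cut. By planar duality
they correspond to a cycle in $\Gamma$, and this cycle visits every facet of
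$K_0$. Hence, for $m=3$,
\begin{equation}\label{eq:ham}
  \text{the conclusion of Lemma~\ref{le:cut} implies that $\Gamma$ is
  Hamiltonian.}
\end{equation}

\begin{thm}\label{th:odd}
For every odd $m\ge3$ there is an $n_0(m)$ such that $\rho(m,n)=m-1$ for all
$n\ge n_0(m)$.
\end{thm}

\begin{proof}
We first choose $K_0$ so that the conclusion of Lemma~\ref{le:cut} fails. For
$m=3$, take the dual of Tutte's non-Hamiltonian simple 3-polytope \cite{tutte}.
For every $m\ge5$, Dobbins and Lee \cite[Corollary~1.2]{dl} provide a simplicial
$m$-polytope in which every 2-coloring of the vertices has a monochromatic
facet.

Go through the ridges $R$ of the Kleetope $K$. For each of them, stack a vertex
$t_R$ on a current facet containing $R$. The new facet $R\cup\{t_R\}$ contains
no other ridge of $K$, so it survives the later steps. By stacking on other
facets we can then reach any larger number $N\ge2m$ of vertices. Choose vectors
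$g_\ell\in\R^{m-1}$, any $m-1$ of them linearly independent, such that
$-g_{t_R}$ lies in the interior of the cone spanned by $\{g_\ell:\ell\in R\}$.

By Section~\ref{se:dictionary}, these data give a non-degenerate game in which
all sets $R\cup\{t_R\}$ are equilibrium sets. By Lemma~\ref{le:cut}, no
non-degenerate game with these equilibrium sets has rank at most $m-2$.
\end{proof}

Taking $m=k+1$ in Corollary~\ref{co:even} or Theorem~\ref{th:odd}, we obtain:

\begin{cor}
For every $k\ge1$ there is a non-degenerate game of rank $k$ and support
rank~$k$.
\end{cor}

\section{Recognizing the supports of rank 1-games\label{se:hard}}

For three rows, we now construct games for which the Hamiltonian cycle
in~\eqref{eq:ham} is the only obstruction. We rely on three known results.
\begin{enumerate}
\item It is NP-complete to decide whether a cubic 3-connected planar graph is
Hamiltonian (Garey, Johnson, and Tarjan \cite{gjt}).
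\item A 3-connected planar graph can be realized in polynomial time as the graph
of a 3-polytope with integer vertices (Rib\'o Mor, Rote, and Schulz \cite{rrs}).
\item For every cycle in the graph of a 3-polytope, there are a combinatorially
equivalent polytope and an orthogonal projection to a plane such that the cycle
is the preimage of the boundary of the image (Barnette \cite{barnette}).
\end{enumerate}

Let $\Gamma$ be a cubic 3-connected planar graph, let $K_0$ be a simplicial
3-polytope with dual graph $\Gamma$, and let $K$ be its Kleetope. Name the
vertices of $K$ by $1,\dots,\nu$, and fix signs
$\sigma_1,\dots,\sigma_\nu\in\{\pm1\}$. Go through the edges $e=\{i,j\}$ of $K$,
where $i<j$, in any order. Stack a vertex $s_e$ on a current facet containing
$e$, and then a vertex $t_e$ on the facet $\{i,j,s_e\}$. Set
\begin{equation}\label{eq:vectors}
  g_i=(1,\ 2i\,\sigma_i)\,,\qquad g_{s_e}=(1,\ -\sigma_j/2)\,,\qquad
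  g_{t_e}=-(1,\ (2j-1)\,\sigma_j)\,.
\end{equation}
These vectors span $\R^2$, and no two of them have $0$ in their convex hull.

A facet can satisfy~\eqref{eq:geom} only if it contains some $t_e$. The three
facets at $t_e$ contain no edge of $K$ other than $e$, so they are never changed
later. A facet $\{k,\ell,t_e\}$ satisfies~\eqref{eq:geom} if and only if
$(2j-1)\sigma_j$ lies between the second coordinates of $g_k$ and $g_\ell$.
Hence the equilibrium sets are
\begin{equation}\label{eq:sets}
  \{i,j,t_e\}\quad\text{and}\quad\{j,s_e,t_e\}\qquad
  (e=\{i,j\}\text{ an edge of }K,\ i<j).
\end{equation}
They do not depend on the signs, on the order of the edges, or on the facets
chosen for stacking. Fix a bijection between the vertices and $[N]$ that maps
one of these sets to $[3]$. Let $G(\Gamma)$ be a non-degenerate game obtained
from Section~\ref{se:dictionary} with all $\sigma_i=1$. Applying~(2) to the
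final triangulation, we can compute such a game in polynomial time.

\begin{thm}
The game $G(\Gamma)$ has support rank at most~1 if and only if $\Gamma$ is
Hamiltonian. Hence it is NP-hard to decide whether a non-degenerate
$3\times n$-game with rational payoffs has support rank at most~1.
\end{thm}

\begin{proof}
Every edge of $K$ lies in one of the sets~\eqref{eq:sets}. So if the support
rank is at most~1, then $\Gamma$ is Hamiltonian by Lemma~\ref{le:cut}
and~\eqref{eq:ham}.

Conversely, apply~(3) to a Hamiltonian cycle of $\Gamma$. No facet of the
resulting polytope is parallel to the direction of projection, and every vertex
lies on an upper and on a lower facet. By polarity, we obtain a realization of
$K_0$ and a linear function $f$ that vanishes at no vertex and takes both signs
on every facet. Call a face \emph{cut} if $f$ takes both signs on it. On a cut
facet we can stack a vertex with either prescribed sign of $f$.

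On each facet $S$ of $K_0$, stack $c_S$ with the sign that occurs only once in
$S$. Then all facets of $K$ are cut, and so each of them has exactly one uncut
edge. Let $\sigma_i$ be the sign of $f$ at the vertex $i$. Carry out the
construction above, treating the uncut edges first. When an uncut edge is
treated, its two facets from $K$ are still present, and they are cut. Every
facet containing a cut edge is cut as well. So in all cases we can give $s_e$
the sign $-\sigma_j$. Then $\{i,j,s_e\}$ is cut, and we give $t_e$ the sign
$-\sigma_j$, too.

At every vertex $\ell$, the function $f$ now has the same sign as the second
coordinate of $g_\ell$ in~\eqref{eq:vectors}. Scale each $g_\ell$ by a positive
factor so that the two numbers agree. Then the value vector of $f$ is orthogonal
to all linear dependencies of the $g_\ell$. Lemma~\ref{le:build} yields a
non-degenerate game of rank at most~1 with the equilibrium sets~\eqref{eq:sets}.
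The hardness statement follows from~(1).
\end{proof}

\section{Conclusion and outlook}

For even $d$, the elementary reduction to rank $d-1$ is optimal in the worst
case, even if nothing but non-degeneracy and the equilibrium supports has to be
kept. It is therefore also optimal for keeping the labeled polyhedra or the
Lemke-Howson paths.

We have not determined whether $\rho(d,d)$ equals $d-2$ or $d-1$ for odd
$d\ge5$. For odd $m\ge5$, our threshold $n_0(m)$ is huge, since the polytopes of
Dobbins and Lee come from the Hales-Jewett theorem. It would be interesting to
know whether a number of columns linear in $m$ suffices.

\end{document}
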